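# Minimax Detection Rates for Individual Mediation Effects in Approximate Factor Models, With or Without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-adjusted mediation tests combine an approximate factor model with strong sparsity conditions. We determine what can be discovered when those conditions are relaxed or dropped. We study a sub-Gaussian linear mediation model with $n\le p\le \mathrm e^{cn}$, bounded signal variance, and incoherent factors of any strength. The idiosyncratic covariance has eigenvalues at least one and absolute row sums at most $\kappa\ne2$. Given the model constants and a sparsity bound $s_\alpha$, which may equal $p$, we construct a procedure that controls the false discovery rate. We show that its signal requirements on both mediation paths are optimal up to constants when $\min(s_\alpha,n/\log p)\le p^{\nu}$ for some $\nu<1/2$ and at most $n/\log p$ mediators are active. For $\kappa<2$, the mediator–outcome threshold is $\sqrt{\log p/n}$ at every sparsity level. For $\kappa>2$, it is polynomially larger unless enough mediators are active, and the exponent is an explicit function of $\kappa$. The estimator takes $O(np)$ operations when $\kappa<2$ or no sparsity is assumed. In the remaining cases it may use a combinatorial pilot.

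*Keywords:* High-dimensional mediation analysis; Factor model; False discovery rate; Dense regression; Minimax lower bound

## 1 Introduction

A mediation study asks which intermediate variables carry the effect of an exposure to an outcome. In omics applications the candidates far outnumber the subjects and are strongly dependent. The usual description of this dependence is an approximate factor model, in which a few common factors are added to idiosyncratic errors whose covariance has bounded absolute row sums (Fan et al., 2013).

One line of work treats the composite mediation null with path-specific test statistics as its input (Sampson et al., 2018; Dai et al., 2022; Liu and Lin, 2026; Xu and Chan, 2026). Another constructs those statistics from a joint regression. Shi, Chen and Wang (2026), the starting point of this paper, fit a factor model to the mediator errors and then debias the Lasso. They require $s_\alpha=o\{\sqrt n/(\log p\log n)\}$ nonzero mediator–outcome effects and a sparse idiosyncratic precision matrix. Related methods also assume both kinds of sparsity (Guo et al., 2022; Sun et al., 2022; Fan et al., 2024). Neither follows from the factor model. We ask which mediators can be found without them.

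There are two obstacles. First, if only the eigenvalues of the design covariance are controlled, one coefficient can be learned only to accuracy $n^{-1/2}+s_\alpha\log p/n$ (Cai and Guo, 2017). The available improvements use a known or sparse precision matrix (Javanmard and Montanari, 2018; Bellec and Zhang, 2022; Bradic et al., 2022). Second, bounded row sums do not pass from a well-conditioned matrix to its inverse (Tessera, 2009). It is therefore unclear how much the row-sum condition helps.

We answer this question up to constants. Let $\kappa>1$ be the ratio of the row-sum bound to the lower eigenvalue bound of the idiosyncratic covariance, and define

$$
\vartheta=\vartheta(\kappa)=\inf_{x>0}\frac1x\operatorname{arsinh}\frac{\cosh x}{\sqrt{\kappa-1}},\tag{1}
$$

$$
\lambda=\sqrt{\frac{\log p}{n}},\qquad \bar s=\min(s_\alpha,\lambda^{-2}),\qquad k_*=(\bar s\lambda)^2,\qquad \rho(k)=\lambda\max\Big(1,\frac{k_*}{k}\Big)^{(1-\vartheta)/2}.\tag{2}
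$$

Suppose that $k$ mediators are active, with mediator–outcome effects of size at least $\tau_\alpha$ and exposure–mediator effects of size at least $\tau_\gamma$. Under the conditions of Section 3, with $\kappa\neq2$, most of them can be found with false discovery rate (FDR) control if

$$
\tau_\alpha\gtrsim\rho(k)\qquad\text{and}\qquad \tau_\gamma\gtrsim\rho_\gamma(k,\tau_\alpha):=\Big[\frac1n\log\Big\{\mathrm e+\frac{\min(s_\alpha,\tau_\alpha^{-2})}{k}\Big\}\Big]^{1/2}.\tag{3}
$$

Both requirements are necessary when $k\le\min(\bar s,\tau_\alpha^{-2})$ and $\bar s\le p^\nu$ for some $\nu<1/2$.

The paper makes three contributions. First, the factor model can replace both sparsity conditions. With bounded signal variance and a fully dense outcome model, a single mediator is detectable at $\tau_\alpha\asymp(\log p/n)^{\vartheta/2}$. No factor is estimated.

Second, a constant that is usually left unspecified determines the rate. We have $\vartheta=1$ for $\kappa\le2$, $\vartheta(9)=1/2$, and $\vartheta\to0$ as $\kappa\to\infty$. For $\kappa>2$, the classical threshold $\lambda$ is attained only when the number of active mediators is at least of order $k_*$.

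Third, the two parts of the composite null have different costs. The exposure path pays for multiplicity only among candidates that could have a large effect on the outcome. When $k\asymp s_\alpha$, its threshold is $n^{-1/2}$, however many candidates respond to the exposure.

We write $|h|_{(k)}$ for the $k$th largest absolute entry of $h$, $\|h\|_\Sigma^2=h^\top\Sigma h$, and $1_T$ for the indicator vector of a set $T$. For a symmetric matrix $S$, $\|S\|_1$ is its largest absolute row sum. The class $\mathcal C_d(\kappa)$ consists of the symmetric $d\times d$ matrices with $S\succeq I$ and $\|S\|_1\le\kappa$. Unnumbered constants $c,C$ may change between lines and depend only on the fixed parameters of the statement.

Section 2 describes the procedure, Section 3 gives the upper and lower bounds, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Problem Setup

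We observe $n$ i.i.d. triples $(y_i,s_i,m_i)\in\mathbb R\times\mathbb R\times\mathbb R^p$ satisfying

$$
y_i=s_i\alpha_s+m_i^\top\alpha+\xi_i,\qquad m_i=s_i\gamma+r_i,\qquad r_i=Bf_i+u_i.\tag{4}
$$

Here $f_i$ contains the latent factors and $u_i$ the idiosyncratic errors. Put $\Sigma_u=\operatorname{Cov}(u_i)$ and $\Sigma=BB^\top+\Sigma_u$. The direct effect $\alpha_s$ and the vector $\gamma$ are unrestricted.

The active set is $\mathcal S=\{j:\gamma_j\alpha_j\ne0\}$. For a reported set $\mathcal R$, define

$$
\mathrm{FDP}=\frac{|\mathcal R\setminus\mathcal S|}{|\mathcal R|\vee1},\qquad \mathrm{FDR}=E(\mathrm{FDP}),\qquad \mathrm{TPR}=\frac{E|\mathcal R\cap\mathcal S|}{|\mathcal S|}.
$$

### 2.2 Exposure Removal and Model Reformulation

Let $n_0=\lfloor n/5\rfloor$. Form two folds of $n_0$ pairs of observations each, and a third fold of $n_0$ single observations. For a pair $(i,i')$, choose a unit vector $(\omega,\omega')$ orthogonal to $(s_i,s_{i'})$ by a fixed rule. Set $x=\omega m_i+\omega'm_{i'}$ and $\tilde y=\omega y_i+\omega'y_{i'}$. The exposure cancels exactly. Each of the first two folds thus gives $n_0$ i.i.d. observations from

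$$
\tilde y_t=x_t^\top\alpha+\tilde\xi_t,\qquad Ex_t=0,\qquad \operatorname{Cov}(x_t)=\Sigma.\tag{5}
$$

### 2.3 Test Statistics

We seek an estimator $\hat\alpha$ with two properties. Its population residual covariances $\Sigma(\alpha-\hat\alpha)$ should all be $O(\lambda)$, and only $O(k_*)$ of its coordinate errors should exceed a constant multiple of $\lambda$. Algorithm 1 obtains both.

**Algorithm 1 (Estimation of the two paths).**

1. **Pilot (first fold).** If $s_\alpha\lambda^2>c_1$, set $\tilde\alpha=0$. Otherwise let $X$ be the design matrix. Using $X$ alone, choose $Z\in\mathbb R^{n_0\times p}$ with column norms at most $C_1\sqrt{n_0}$ such that
$$
\|(Z^\top Xh/n_0-h)_T\|_2\le C_1\sqrt{s_\alpha}\,\lambda\,\|Xh\|_2/\sqrt{n_0}\tag{6}
$$
whenever $|T|\le2s_\alpha$ and $h$ is supported on $T$. Then choose an $s_\alpha$-sparse $\tilde\alpha$ with
$$
\|[X,Z]^\top(\tilde y-X\tilde\alpha)\|_\infty\le C_2n_0\lambda.\tag{7}
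$$
If either choice is impossible, set $\tilde\alpha=0$.

2. **Refinement (second fold).** Let $R=c_2\lambda k_*$, and let $\pi_1$ be uniform on the $2p$ signed basis vectors $v$. For $t=1,\dots,n_0$, compute
$$
a_t=R\sum_v\pi_t(v)v,\qquad g_t=x_t\{\tilde y_t-x_t^\top(\tilde\alpha+a_t)\},\qquad \pi_{t+1}(v)\propto\pi_t(v)\,\mathrm e^{\lambda v^\top g_t}.
$$
Output $\hat\alpha=\tilde\alpha+\bar a$, where $\bar a=n_0^{-1}\sum_ta_t$.

3. **Exposure path (third fold).** Output $\hat\gamma=\sum_is_im_i/\sum_is_i^2$.

**Remark 1.** Step 1 combines the Dantzig constraint of Candès and Tao (2007) with a multi-coordinate form of the decorrelation of Javanmard and Montanari (2014). It is a combinatorial search. Step 2 is the exponentiated gradient method of Kivinen and Warmuth (1997) and takes $O(np)$ operations. Setting $s_\alpha=p$ removes the search. This costs nothing in rate when $\kappa<2$ or the true sparsity bound is at least of order $n/\log p$.

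### 2.4 Multiple Testing and FDR Control

The coordinates of $\hat\alpha$ may be biased, so we do not convert them to $p$-values. We instead bound the number of false discoveries simultaneously over a nested family of sets, as in Genovese and Wasserman (2006). The use of one path to reduce multiplicity in the other follows Bogomolov and Heller (2018) and Sampson et al. (2018).

**Algorithm 2 (Selection at level $q$).**

1. Let $o_j$ be the rank of $|\hat\alpha_j|$ in decreasing order, with ties broken by index.
2. For $l=1,\dots,p$, form
$$
\mathcal R_l=\Big\{j:\ |\hat\alpha_j|>C_3\,\rho(l),\ \ |\hat\gamma_j|>C_3\sqrt{\log(\mathrm e+o_j/l)/n}\Big\}.
$$
3. Report $\mathcal R=\mathcal R_{\hat l}$, where $\hat l=\max\{l:4(l-1)\le q|\mathcal R_l|\}$.

## 3 Theoretical Results

### 3.1 Regularity Conditions and Error Propagation

Fix $\kappa>1$ and $M\ge2\sqrt\kappa$. A random vector $z$ is called $M$-sub-Gaussian if $E\exp(v^\top z)\le\exp(M^2\|v\|_2^2/2)$ for all $v$.

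**Assumption 1 (Tails and scale).** The vectors $(s_i,f_i,u_i,\xi_i)$ are i.i.d. The exposure is independent of $(f_i,u_i)$, with $Es_i^2=1$ and $Es_i^4\le M^4$. The vectors $f_i$ and $u_i$ are uncorrelated and $M$-sub-Gaussian, and $\operatorname{Cov}(f_i)=I$. Given $(s_i,f_i,u_i)$, the error $\xi_i$ is $M$-sub-Gaussian. Finally, $\|\alpha\|_\Sigma\le M$.

**Assumption 2 (Incoherent loadings).** Every row of $B$ has Euclidean norm at most $M$. Every $v$ in the column space of $B$ satisfies $\|v\|_\infty\le Mp^{-1/2}\|v\|_2$.

**Assumption 3 (Idiosyncratic covariance).** $\Sigma_u\in\mathcal C_p(\kappa)$.

Let $\mathcal P$ be the class of models (4) that satisfy Assumptions 1–3 and $\|\alpha\|_0\le s_\alpha$.

**Remark 2.** A fixed number of pervasive factors with bounded loadings satisfies Assumption 2, and so do arbitrarily weak factors with the same column space. Assumption 3 is the eigenvalue and row-sum condition of Shi et al. (2026) after rescaling. The bound on $\|\alpha\|_\Sigma$ is not in their paper. It holds whenever $\operatorname{Var}(y_i)\le M^2$.

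The first result describes how residual covariances turn into coefficient errors.

**Proposition 1.** *Let $\kappa\ne2$ and $1\le k\le d$.*

*(a) For all $S\in\mathcal C_d(\kappa)$ and $h\in\mathbb R^d$,*
$$
|h|_{(k)}\le C_\kappa\,(d/k)^{(1-\vartheta)/2}\,\|Sh\|_\infty .
$$

*(b) For some $S\in\mathcal C_d(\kappa)$ and $h\neq0$, the reverse inequality holds with a constant $c_\kappa>0$.*

**Remark 3.** Taking $k=1$ gives $\sup_{S\in\mathcal C_d(\kappa)}\|S^{-1}\|_1\asymp d^{(1-\vartheta)/2}$. Javanmard and Montanari (2018) assume this norm bounded for principal submatrices of the design covariance and note the general bound $O(\sqrt d)$. Our proof of (a) uses the two-point reduction familiar from symmetric Markov semigroups (Liskevich and Perelmuter, 1995), with a truncation that reaches the critical exponent. The example in (b) relies on exponential volume growth, as does that of Tessera (2009).

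### 3.2 Error Profile of the Estimator

In the next three theorems, the dimensions satisfy

$$
p\ge n\ge C\qquad\text{and}\qquad \log p\le cn\tag{8}
$$

for a large enough $C$ and a small enough $c$.

**Theorem 1.** *Let $\kappa\ne2$ and assume (8). There are tuning constants $c_1,c_2,C_1,C_2$, depending only on $(M,\kappa)$, such that for every model in $\mathcal P$, with probability at least $1-C/p$,*
$$
|\hat\alpha-\alpha|_{(k)}\le C\rho(k)\qquad\text{for all }k=1,\dots,p.
$$

For $\lambda^{-1}\le s_\alpha\le\lambda^{-2}$, the largest error is at most of order $\lambda(s_\alpha\lambda)^{1-\vartheta}$. This improves the usual debiasing remainder $s_\alpha\lambda^2$ by the factor $(s_\alpha\lambda)^{\vartheta}$.

### 3.3 Validity of FDR Control and Power

**Theorem 2.** *Let $\kappa\ne2$ and $q,\varepsilon\in(0,1)$, and assume (8). Use the tuning of Theorem 1 and a large enough $C_3=C_3(M,\kappa,q,\varepsilon)$. The following hold for every model in $\mathcal P$.*

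*(a) Algorithm 2 has $\mathrm{FDR}\le q$.*

*(b) Let $\mathcal S'$ be a set of $k\ge1$ mediators with $|\alpha_j|\ge\tau_\alpha$ and $|\gamma_j|\ge\tau_\gamma$. If $\tau_\alpha\ge C\rho(k)$ and $\tau_\gamma\ge C\rho_\gamma(k,\tau_\alpha)$, then $E|\mathcal R\cap\mathcal S'|\ge(1-\varepsilon)k$.*

The procedure does not use $k$, $\tau_\alpha$ or $\tau_\gamma$. No minimum signal is required outside $\mathcal S'$. The version without a pilot also allows the factors to confound the outcome.

**Corollary 1.** *If $s_\alpha=p$, Theorems 1 and 2 remain true when the condition on $\xi_i$ is weakened to the following: given $s_i$, the error $\xi_i$ is $M$-sub-Gaussian and $E(u_i\xi_i\mid s_i)=0$.*

### 3.4 Minimax Optimality

Let $\mathcal P(k,\tau_\alpha,\tau_\gamma)$ contain the models in $\mathcal P$ with exactly $k$ active mediators, each having $|\alpha_j|\ge\tau_\alpha>0$ and $|\gamma_j|\ge\tau_\gamma>0$.

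**Theorem 3.** *Fix $\nu<1/2$ and $q,\varepsilon\in(0,1)$. Assume (8), $\bar s\le p^\nu$, and $1\le k\le\min(\bar s,\tau_\alpha^{-2})$. There is $c>0$ such that, if*
$$
\tau_\alpha\le c\rho(k)\qquad\text{or}\qquad\tau_\gamma\le c\rho_\gamma(k,\tau_\alpha),
$$
*then every procedure with $\mathrm{FDR}\le q$ throughout $\mathcal P$ has $\mathrm{TPR}\le q+\varepsilon$ at some model in $\mathcal P(k,\tau_\alpha,\tau_\gamma)$. This remains true if both classes are restricted to Gaussian errors and one pervasive factor with known loadings.*

Theorems 2 and 3 establish (3). Table 1 lists the regimes of the outcome path.

**Table 1.** Order of the mediator–outcome threshold under the conditions of Theorems 2 and 3.

| Regime | $\rho(k)$ |
|---|---|
| $\kappa<2$ | $\lambda$ |
| $\kappa>2$, $k\ge k_*$ | $\lambda$ |
| $\kappa>2$, $k<k_*$, $s_\alpha\le n/\log p$ | $\lambda\,(s_\alpha\lambda/\sqrt k)^{1-\vartheta}$ |
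| $\kappa>2$, $k<k_*$, $s_\alpha\ge n/\log p$ | $\lambda^{\vartheta}\,k^{-(1-\vartheta)/2}$ |

**Remark 4.** The least favorable model is a chain of geometrically growing groups, in which adjacent groups share a local factor. An undetectable set of candidates is correlated with both the last local factor and the outcome. Adjusting for that set shifts the coefficients of the last group, and the shift grows as it travels back along the chain. It can erase all $k$ mediation effects at once. Hiding a random support is a standard device (Ingster et al., 2010; Cai and Guo, 2017). The exponent $\vartheta$ comes from the chain.

## 4 Conclusion

The approximate factor model supports FDR-controlled discovery of individual mediators without sparse effects or a sparse precision matrix. Condition (3) gives the required signal on both paths. It depends on the number of active mediators and, through an exponent, on the constant in the row-sum condition.

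These are results about rates. The tuning constants use known class bounds and have not been calibrated for finite samples. We do not determine the exact order at $\kappa=2$, or prove a matching lower bound outside the range $\bar s\le p^\nu$, $\nu<1/2$. Whether the pilot can be replaced by a polynomial-time estimator with the same guarantee is also open.

---

# Supplementary Material

Section A proves the results of the main text, using four lemmas that are stated and proved in Section B. We first record some common facts.

Put $\kappa_0=\kappa-1$. The function minimized in (1) is positive, diverges at zero, and equals $1-(\log\kappa_0)/(2x)+o(1/x)$ at infinity. For $\kappa\le2$ it exceeds one, so $\vartheta=1$. For $\kappa>2$ it attains its minimum $\vartheta\in(0,1)$ at some $x_*>0$. In that case

$$
\sinh^2(\vartheta x)\le\cosh^2(x)/\kappa_0\quad\text{for all }x\ge0,\qquad\text{with equality at }x_*.\tag{9}
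$$

Assumptions 1–3 give $\Sigma\succeq I$, $\Sigma_{jj}\le C$, and, by Cauchy–Schwarz, $E\exp(v^\top x_t)\le\exp(M^2\|v\|_\Sigma^2)$. We use two standard facts (Vershynin, 2018, Section 2.7 and Theorem 4.6.1).

**(F1)** If $Y$ is the product of a $\sigma_1$-sub-Gaussian and a $\sigma_2$-sub-Gaussian variable, then $E\mathrm e^{t(Y-EY)}\le\exp(Ct^2\sigma_1^2\sigma_2^2)$ for $|t|\sigma_1\sigma_2\le c$.

**(F2)** Let $\hat\Sigma=X^\top X/n_0$. Fix a subspace of dimension at most $d$ and $t>0$ with $d+t\le n$. With probability at least $1-2\mathrm e^{-t}$, all $v,h$ in that subspace satisfy $|v^\top(\hat\Sigma-\Sigma)h|\le C\sqrt{(d+t)/n}\,\|v\|_\Sigma\|h\|_\Sigma$.

## A Proofs for Results in the Main Text

### A.1 Proof of Proposition 1

Write $S=I+A$. Then $A\succeq0$, and $\|A\|_1\le\kappa_0$ because $A$ has a nonnegative diagonal. If $\kappa<2$, then $\|Sh\|_\infty\ge(2-\kappa)\|h\|_\infty$, which gives (a). Part (b) then holds with $S=I$ and constant $h$. Assume from now on that $\kappa>2$.

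**(a)** Put $r=2/(1-\vartheta)$ and $D=2^{1/\vartheta}$, so that $r-2=\vartheta r$. For $t>0$, define

$$
\omega_j=\min(|h_j|,t)^{r-2},\qquad z_j=h_j\omega_j^{1/2},\qquad J=\{j:|h_j|\ge Dt\}.
$$

Then $\omega_j^{1/2}=\min(|z_j|,t^{r/2})^\vartheta$. Symmetry of $A$ gives

$$
F:=\sum_j\omega_jh_j(Sh)_j=\|z\|_2^2+z^\top Az+\frac12\sum_{j,l}A_{jl}h_jh_l\big(\omega_j^{1/2}-\omega_l^{1/2}\big)^2.\tag{10}
$$

Consider a pair with $h_jh_l\ne0$, and put $x=\frac12\big|\log|z_j/z_l|\big|$. We have $\frac14|\log(\omega_j/\omega_l)|\le\vartheta x$. By (9),

$$
|h_jh_l|\big(\omega_j^{1/2}-\omega_l^{1/2}\big)^2=4|z_jz_l|\sinh^2\Big(\frac14\log\frac{\omega_j}{\omega_l}\Big)\le\frac{4|z_jz_l|\cosh^2x}{\kappa_0}=\frac{(|z_j|+|z_l|)^2}{\kappa_0}.\tag{11}
$$

If $j$ or $l$ lies in $J$, this bound can be halved. Indeed, either $\omega_j=\omega_l$, or $\frac14|\log(\omega_j/\omega_l)|\le\vartheta x-\frac\vartheta2\log D$. In the second case, use $\sinh(a-b)\le\mathrm e^{-b}\sinh a$ for $a\ge b\ge0$, together with $D^{-\vartheta}=1/2$.

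Next write

$$
\mathcal E(z):=z^\top(\kappa_0I-A)z=\frac12\sum_{j,l}|A_{jl}|\{z_j-\operatorname{sgn}(A_{jl})z_l\}^2+\sum_j\Big(\kappa_0-\sum_l|A_{jl}|\Big)z_j^2.
$$

All terms on the right are nonnegative. Let $\mathcal E_J(z)$ be the sum of those pair terms with $j\in J$ or $l\in J$, and of those single terms with $j\in J$. A summand in the last sum of (10) is negative only if $A_{jl}z_jz_l<0$. In that case $(|z_j|+|z_l|)^2=\{z_j-\operatorname{sgn}(A_{jl})z_l\}^2$. Hence

$$
F\ge\|z\|_2^2+z^\top Az-\frac{\mathcal E(z)}{\kappa_0}+\frac{\mathcal E_J(z)}{2\kappa_0}\ge\frac{z^\top Az+\mathcal E_J(z)}{2\kappa_0}.
$$

Let $\mathcal B$ be the positive semidefinite bilinear form associated with the last numerator, and let $z_J$ be $z$ with its entries outside $J$ set to zero. The terms omitted from $\mathcal E_J$ vanish when one argument is $z_J$. Therefore

$$
\mathcal B(z_J,z)=\mathcal B(z_J,z_J)=\kappa_0\|z_J\|_2^2.
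$$

Cauchy–Schwarz gives $\mathcal B(z,z)\ge\kappa_0\|z_J\|_2^2$. Since $D^{r-2}=2^r$,

$$
2^{-r-1}|J|(Dt)^r\le\tfrac12\|z_J\|_2^2\le F\le\|Sh\|_\infty\sum_j|h_j|^{r-1}.\tag{12}
$$

For $h\ne0$, put $\Gamma=\max_kk^{1/r}|h|_{(k)}$ and choose $Dt=|h|_{(k)}$ at a maximizing $k$. The left side of (12) is at least $2^{-r-1}\Gamma^r$. On the right,

$$
\sum_j|h_j|^{r-1}\le\Gamma^{r-1}\sum_{i\le d}i^{1/r-1}\le r\,\Gamma^{r-1}d^{1/r}.
$$

Thus $\Gamma\le r2^{r+1}d^{1/r}\|Sh\|_\infty$, which is (a).

**(b)** Take the chain of Lemma 3 with the largest $L$ for which $|V|\le d$. Then $d\le Cd_L$. Pad $S_V$ with an identity block, and pad $h=S_V^{-1}1_{V_L}$ with zeros. We have $\|Sh\|_\infty=1$. By Lemma 3, the $k$ entries of $h$ on $V_0$ are at least $c(d_L/k)^{(1-\vartheta)/2}$. ∎

### A.2 Proof of Theorem 1

Condition on the first fold and on the event of Lemma 1, and write $h=\alpha-\tilde\alpha$. Let $E_t$ denote expectation given the data before step $t$. Put

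$$
\bar g_t=E_tg_t=\Sigma(h-a_t),\qquad\sigma_t^2=1+\|a_t\|_\Sigma^2.
$$

**Step 1: residual covariances.** We have $\|a_t\|_\Sigma\le C\|a_t\|_1\le CR\le Cc_2/\lambda$. Thus $\lambda\sigma_t$ is small when $c_2$ and $\lambda$ are small. By Lemma 1(a) and (F1), every signed basis vector $v$ satisfies

$$
E_t\exp\{\pm\lambda v^\top(g_t-\bar g_t)\}\le\exp(C\lambda^2\sigma_t^2),\qquad|\lambda v^\top\bar g_t|\le C\lambda\sigma_t\le1.
$$

Let $W_t=\sum_v\pi_t(v)\exp(\lambda v^\top g_t)$. Using $\mathrm e^x\le1+x+x^2$ on $[-1,1]$, we obtain

$$
E_tW_t\le\exp\{\lambda a_t^\top\bar g_t/R+C\lambda^2\sigma_t^2\}.
$$

Apply Markov's inequality to the corresponding $2p+1$ exponential supermartingales. With probability at least $1-3/p$,

$$
\sum_t\log W_t\le\sum_t\Big(\frac{\lambda a_t^\top\bar g_t}{R}+C\lambda^2\sigma_t^2\Big)+2\log p,
$$

$$
\lambda\sum_tv^\top(\bar g_t-g_t)\le C\lambda^2\sum_t\sigma_t^2+2\log p\qquad\text{for all }v.
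$$

Moreover, $\pi_{n_0+1}(v)\le1$ means that $\lambda\sum_tv^\top g_t\le\sum_t\log W_t+\log(2p)$. Add the three inequalities, divide by $n_0\lambda$, and maximize over $v$. With $\Delta=\alpha-\hat\alpha=h-\bar a$, this gives

$$
\|\Sigma\Delta\|_\infty\le C\lambda+\frac1{n_0}\sum_t\Big(\frac{a_t^\top\bar g_t}{R}+C'\lambda\|a_t\|_\Sigma^2\Big),\tag{13}
$$

where $C'$ does not depend on $c_2$. By Lemma 1(c),

$$
a_t^\top\bar g_t=a_t^\top\Sigma h-\|a_t\|_\Sigma^2\le C\lambda R+C\lambda^2k_*-\tfrac12\|a_t\|_\Sigma^2.\tag{14}
$$

Fix $c_2\le1/(4C')$. Since $\lambda R\le c_2$ and $\lambda^2k_*/R=\lambda/c_2$, inequalities (13) and (14) and convexity yield

$$
\|\Sigma\Delta\|_\infty+\|\bar a\|_\Sigma^2/(4R)\le C\lambda.
$$

In particular, $\|\Delta\|_2\le\|h\|_\Sigma+\|\bar a\|_\Sigma\le C$.

**Step 2: removing the factors.** The vector $BB^\top\Delta=\Sigma\Delta-\Sigma_u\Delta$ lies in the column space of $B$ and has Euclidean norm at most $C\sqrt p\,\lambda+C$. Since $\sqrt p\,\lambda\ge1$, Assumption 2 gives $\|BB^\top\Delta\|_\infty\le C\lambda$. Hence $\|\Sigma_u\Delta\|_\infty\le C\lambda$.

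**Step 3: restricting to the large errors.** At most $R/\lambda=c_2k_*$ entries of $\bar a$ exceed $\lambda$ in absolute value. By Lemma 1(b), the set $T=\{j:|\Delta_j|>C\lambda\}$ therefore has size at most $Ck_*$. The row-sum bound gives

$$
\|(\Sigma_u)_{TT}\Delta_T\|_\infty\le\|\Sigma_u\Delta\|_\infty+\kappa\|\Delta_{T^c}\|_\infty\le C\lambda.
$$

The principal submatrix $(\Sigma_u)_{TT}$ belongs to $\mathcal C_{|T|}(\kappa)$. Proposition 1(a) now gives $|\Delta|_{(k)}\le C\lambda(k_*/k)^{(1-\vartheta)/2}$ for $k\le|T|$. For $k>|T|$, we have $|\Delta|_{(k)}\le C\lambda$. ∎

### A.3 Proof of Theorem 2

Let $\eta=\min(q,\varepsilon)/8$. By Theorem 1 and Lemma 2, for large $C_3$ there is an event of probability at least $1-4\eta$ on which the following holds for every $l$. All but at most $l-1$ indices satisfy the first inequality below, and all but at most $l-1$ satisfy the second:

$$
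|\hat\alpha_j-\alpha_j|\le C_3\rho(l),\qquad|\hat\gamma_j-\gamma_j|\le C_3\sqrt{\log(\mathrm e+o_j/l)/n}.\tag{15}
$$

**(a)** An inactive index in $\mathcal R_l$ violates one of these inequalities. On the event, $\mathcal R_l$ thus contains at most $2(l-1)$ false discoveries. The choice of $\hat l$ gives $\mathrm{FDP}\le q/2$. Hence $\mathrm{FDR}\le q/2+4\eta\le q$.

**(b)** Work on the same event and take $l=\lceil\eta k\rceil$. Then $C_3\rho(l)\le C_3\eta^{-1/2}\rho(k)\le\tau_\alpha/3$. Let $j\in\mathcal S'$ satisfy both inequalities in (15). Then $|\hat\alpha_j|\ge2\tau_\alpha/3>C_3\rho(l)$.

Any index $i$ with $o_i\le o_j$ either violates the first inequality or has $|\alpha_i|\ge\tau_\alpha/3$. Since $\|\alpha\|_2\le M$,

$$
o_j\le l+9M^2\min(s_\alpha,\tau_\alpha^{-2}).
$$

The exposure threshold for $j$ is therefore at most a constant times $\rho_\gamma(k,\tau_\alpha)$, and hence at most $\tau_\gamma/3$. It follows that $j\in\mathcal R_l$.

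Thus $|\mathcal R_l\cap\mathcal S'|\ge(1-2\eta)k$, and $4(l-1)\le4\eta k\le q|\mathcal R_l|$. Consequently $\hat l\ge l$. The sets $\mathcal R_l$ increase with $l$, so

$$
E|\mathcal R\cap\mathcal S'|\ge(1-4\eta)(1-2\eta)k\ge(1-\varepsilon)k.\qquad∎
$$

### A.4 Proof of Corollary 1

Here $\tilde\alpha=0$ and $\lambda^2k_*=1$. The error $\tilde\xi_t$ is still $M$-sub-Gaussian, and (F1) needs no independence. Conditioning on the exposures shows that $b=E(x_t\tilde\xi_t)$ lies in the column space of $B$.

In Section A.2 we now have $\bar g_t=\Sigma(\alpha-a_t)+b$. Since $a^\top b\le M\|a\|_\Sigma$ for all $a$, the bound on $|v^\top\bar g_t|$ and the final bound in (14) persist. Step 1 gives $\|\Sigma\Delta+b\|_\infty\le C\lambda$ and $\|\Delta\|_2\le C$. Step 2, applied to $BB^\top\Delta+b$, again gives $\|\Sigma_u\Delta\|_\infty\le C\lambda$. The remaining arguments do not involve $\xi_i$. ∎

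### A.5 Proof of Theorem 3

Throughout, $s_i$ is a uniform random sign, $f_i\sim N(0,1)$, and $B=1_G$, where $G$ consists of the last $\lceil p/2\rceil$ indices. We describe one observation, using further independent variables $\zeta\sim N(0,I_p)$ and $w,\phi_0,\phi_1,\ldots\sim N(0,1)$. Put $\delta=c_3\lambda$ and $\ell=\lfloor\bar s/2\rfloor$, where $c_3=c_3(\kappa,\nu)$ is small.

In a model with no active mediator, FDR control means $P(\mathcal R\ne\emptyset)\le q$. In any model with active mediators, $\mathrm{TPR}\le P(\mathcal R\ne\emptyset)$.

**Step 1: the outcome path when $\kappa\le2$ or $k>(\delta\ell)^2$.** In this case $\rho(k)\le C\lambda$. For a $k$-subset $H$ of $G^c$, set

$$
\gamma_j=\tau_\gamma\ \text{ for all }j,\qquad u=\zeta+\delta w1_H,\qquad y=w.
$$

Regressing $w$ on $u$ shows that this is model (4) with $\alpha=\delta1_H/(1+k\delta^2)$, $\alpha_s=-\gamma^\top\alpha$, and an independent Gaussian error of variance at most one. Since $k\delta^2\le c_3^2\le\min(1,\kappa_0)$, the model belongs to $\mathcal P(k,\delta/2,\tau_\gamma)$.

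The model with $H=\emptyset$ has no active mediator. Condition on the $n$ copies of $(s,f,w)$ and apply Lemma 4 with $z=(w_i)$. The condition $\|z\|_2^2\le4n$ fails with probability at most $\mathrm e^{-cn}$. The uniform mixture over $H$ is therefore within total variation $\varepsilon$ of the null model. Some $H$ has $\mathrm{TPR}\le q+\varepsilon$.

**Step 2: the outcome path when $\kappa>2$ and $k\le(\delta\ell)^2$.** Place the chain of Lemma 3 inside $G^c$, with the smallest $L\ge0$ such that $\beta Qd_L\ge(\delta\ell)^2$. Then $d_L\asymp(\delta\ell)^2$, with constants depending only on $\kappa$. For small $c_3$,

$$
\delta^2\ell\le c_3^2,\qquad|V|\le C(\delta\ell)^2\le\bar s/2.
$$

For an $\ell$-subset $H$ of $G^c\setminus V$, or for $H=\emptyset$, define $P_H$ by

$$
u=\zeta+\sqrt\beta\sum_{l=0}^L\phi_l(v_l-v_{l+1})+\delta(\phi_L+w)1_H,\qquad\gamma=\tau_\gamma1_{V_0},\qquad y=\tau\sum_{j\in V_0}m_j+w.
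$$

The number $\tau$ is chosen below.

We first check that $\Sigma_u\in\mathcal C_p(\kappa)$. Clearly $\Sigma_u\succeq I$, and its block on $V$ is $S_V$. The set $H$ adds $\sqrt{\beta/d_L}\,\delta\ell\le\beta\sqrt Q$ to each row sum in $V_L$, which Lemma 3 permits. It does not affect the other rows of $V$. A row in $H$ has absolute sum at most $1+\delta\sqrt{\beta d_L}+2\delta^2\ell\le1+Cc_3^2\le\kappa$.

We next compute the regression coefficients for $H\ne\emptyset$. The variable

$$
Y=\frac1{\delta\ell}\sum_{j\in H}u_j-\sqrt\beta\,v_L^\top S_V^{-1}u_V=w+\{\phi_L-E(\phi_L\mid u_V)\}+\frac1{\delta\ell}\sum_{j\in H}\zeta_j
$$

is independent of $u_V$, as is $w$. The contrasts within $H$ and the coordinates outside $V\cup H$ are independent of $(w,Y,u_V)$. Hence $E(w\mid u)=\eta Y$, where

$$
\eta=\frac1{\operatorname{Var}(Y)}=\Big\{1+\operatorname{Var}(\phi_L\mid u_V)+\frac1{\delta^2\ell}\Big\}^{-1}\in[\delta^2\ell/3,\,1].
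$$

Write $\eta Y=b^\top u$. By Lemma 3, the entries of $b$ on $V_0$ share a negative value that does not depend on $H$. Define $\tau$ to be its absolute value. Then

$$
\tau\ge c\,\delta^2\ell\,k^{-1/2}(d_L/k)^{-\vartheta/2}\ge c\,\delta\,(d_L/k)^{(1-\vartheta)/2}\ge c\rho(k).
$$

Also $k\tau^2\le\|b\|_2^2\le\operatorname{Var}(b^\top u)\le1$.

For $H\ne\emptyset$, the law $P_H$ is model (4) with

$$
\alpha=\tau1_{V_0}+b,\qquad\alpha_s=-b^\top\gamma,\qquad\xi=w-b^\top u.
$$

The error $\xi$ is independent of $(s,f,u)$. Moreover, $\|\alpha\|_0\le|V|+\ell\le s_\alpha$ and $\|\alpha\|_\Sigma\le\sqrt\kappa+1\le M$, so $P_H\in\mathcal P$. The vector $\alpha$ vanishes on the support of $\gamma$, so $P_H$ has no active mediator. In contrast, $P_\emptyset$ has $\alpha=\tau1_{V_0}$ and belongs to $\mathcal P(k,\tau,\tau_\gamma)$.

Condition on the $n$ copies of $(s,f,w,\phi,\zeta_V)$, which determine $y$ and $m_V$ in the same way for every $H$. Apply Lemma 4 with $z=(\phi_{Li}+w_i)$. Again $\|z\|_2^2\le4n$ except with probability $\mathrm e^{-cn}$. Thus $P_\emptyset$ is within total variation $\varepsilon$ of a mixture of models without active mediators, and its TPR is at most $q+\varepsilon$.

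Steps 1 and 2 prove the theorem when $\tau_\alpha\le c'\rho(k)$, for some $c'>0$.

**Step 3: the exposure path.** We may now assume $\tau_\alpha>c'\lambda$. Then $N=\min(s_\alpha,\tau_\alpha^{-2})\le C\bar s\le p/3$. Take $u=\zeta$, $\xi=w$ and $\alpha_s=0$. For fixed $\alpha$, the law of $y$ given $(s,m)$ does not depend on $\gamma$. Put $K=\lfloor N/k\rfloor\ge1$, and let $K_0=K_0(\varepsilon)$ be large.

Suppose first that $K<K_0$. For small $c$, the hypothesis gives $\tau_\gamma\le\varepsilon/\sqrt n$. Let $\alpha$ have $k$ nonzero entries, all in $G$, alternating between $\tau_\alpha$ and $-\tau_\alpha$. Then $\|\alpha\|_\Sigma^2\le2$. Compare $\gamma=0$ with $\gamma=\tau_\gamma B$. The change amounts to shifting $f_i$ by $\tau_\gamma s_i$, so Pinsker's inequality bounds the total variation distance by $\sqrt n\,\tau_\gamma/2\le\varepsilon$. The first model has no active mediator and the second has $k$, as required.

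Suppose next that $K\ge K_0$. For small $c$, we have $n\tau_\gamma^2\le\frac12\log K$. Let $\alpha_j=\tau_\alpha$ on $k$ disjoint blocks of size $K$ in $G^c$, and zero elsewhere. Then $\|\alpha\|_0\le s_\alpha$ and $\|\alpha\|_\Sigma\le1$. Independently in each block, give one uniformly chosen index the value $\gamma_j=\tau_\gamma$. Set all other entries of $\gamma$ to zero.

Let $\Lambda_j$ be the likelihood ratio for shifting column $j$, and let $E_0$ denote expectation under $\gamma=0$. The posterior probability that $j$ is active is $p_j=\Lambda_j/\sum_i\Lambda_i$, where the sum runs over its block. Within one block,

$$
E\sum_jp_j^2=\frac1KE_0\frac{\sum_j\Lambda_j^2}{\sum_j\Lambda_j}\le\frac1KE_0\Big(\sum_j\Lambda_j^2\Big)^{1/2}\le\Big(\frac{\mathrm e^{n\tau_\gamma^2}}K\Big)^{1/2}\le K^{-1/4}.
$$

Let $U=|\mathcal R\cap\mathcal S|$ and $\mathcal A=\{|\mathcal R|>\varepsilon k/2\}$. Then

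$$
U/k\le\varepsilon/2+1_{\mathcal A}\le\varepsilon/2+\mathrm{FDP}+1_{\mathcal A}\,U/|\mathcal R|.
$$

By Cauchy–Schwarz, $E(U\mid\text{data},\mathcal R)\le(|\mathcal R|\sum_jp_j^2)^{1/2}$, where the sum now runs over all blocks. The prior average of the TPR is therefore at most

$$
\varepsilon/2+q+(2K^{-1/4}/\varepsilon)^{1/2}\le q+\varepsilon.\qquad∎
$$

## B Technical Lemmas

### B.1 The Pilot Estimator

**Lemma 1.** *Assume (8). There are $c_1,C_1,C_2$ such that, for every model in $\mathcal P$, with probability at least $1-C/p$, the vector $h=\alpha-\tilde\alpha$ satisfies:*

*(a) $\|h\|_\Sigma\le C$;*

*(b) $|\{j:|h_j|>C\lambda\}|\le Ck_*$;*

*(c) $|a^\top\Sigma h|\le C\lambda\|a\|_1+C\lambda\sqrt{k_*}\,\|a\|_\Sigma$ for all $a\in\mathbb R^p$.*

*Proof.* Write $s=s_\alpha$ and take $c_1\le1$. If $s\lambda^2>c_1$, then $h=\alpha$ and $k_*\ge c_1^2\lambda^{-2}$. All three claims follow from $\|\alpha\|_2\le\|\alpha\|_\Sigma\le M$.

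Now let $s\lambda^2\le c_1$, so that $\sqrt{k_*}=s\lambda$. Apply (F2) with $t=(2s+1)\log p$ to each subspace $\operatorname{span}\{e_j,\Sigma^{-1}e_j:j\in T\}$ with $|T|=2s$. With probability at least $1-2/p$,

$$
|v^\top(\hat\Sigma-\Sigma)v'|\le C\sqrt s\,\lambda\,\|v\|_\Sigma\|v'\|_\Sigma\tag{16}
$$

whenever $v$ and $v'$ lie in the same such subspace. Choose $c_1$ so that $C\sqrt s\,\lambda\le1/2$.

Since $\|\Sigma^{-1}v\|_\Sigma\le\|v\|_2$, inequality (16) shows that $Z=X\Sigma^{-1}$ satisfies (6) and the column bound for large $C_1$. It also bounds the column norms of $X$ by $C\sqrt{n_0}$. The chosen $Z$ depends only on $X$, and the errors are independent and sub-Gaussian given $X$. For large $C_2$, the vector $\alpha$ therefore satisfies (7) with probability at least $1-C/p$.

On these events, $h$ has a support $T$ of size at most $2s$. Both $\|\hat\Sigma h\|_\infty$ and $\|Z^\top Xh/n_0\|_\infty$ are at most $C\lambda$. Thus

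$$
\tfrac12\|h\|_\Sigma^2\le h^\top\hat\Sigma h\le C\lambda\sqrt{2s}\,\|h\|_\Sigma.
$$

This gives $\|h\|_\Sigma\le C\sqrt s\,\lambda$ and $\|h\|_1\le Cs\lambda$, and proves (a).

Set $h'=(Z^\top Xh/n_0)_T$, padded with zeros, and $h''=h-h'$. By (6),

$$
\|h'\|_\infty\le C\lambda,\qquad\|h''\|_2\le Cs\lambda^2=C\lambda\sqrt{k_*}.
$$

This proves (b). Since $\|\Sigma_u\|_1\le\kappa$, it also gives the bound in (c) for $a^\top\Sigma_uh$.

It remains to treat $a^\top BB^\top h$. By Assumption 2, the projector onto the column space of $B$ has diagonal entries at most $M^2/p$. Hence $\operatorname{rank}(B)\le M^2$. Let $\psi$ be a unit left singular vector of $B$ with singular value $\sigma>0$. By (F2) and a union bound, with probability at least $1-C/p$, every $\psi$ in a fixed singular basis satisfies $\|(\hat\Sigma-\Sigma)\psi\|_\infty\le C\lambda(\sigma+1)$. Then

$$
\sigma^2|\psi^\top h|\le\sqrt p\,\|\hat\Sigma h\|_\infty+\|(\hat\Sigma-\Sigma)\psi\|_\infty\|h\|_1+\kappa\|h\|_2\le C\sqrt p\,\lambda+C\sigma s\lambda^2.
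$$

Multiply this by $|\psi^\top a|\le\min\{Mp^{-1/2}\|a\|_1,\ \|a\|_\Sigma/\sigma\}$ and sum over the singular vectors. This proves (c). ∎

### B.2 The Exposure Path

**Lemma 2.** *For every $\eta\in(0,1)$ there is $C$ such that, with probability at least $1-\eta-C/n$, for all $l\ge1$ fewer than $l$ indices satisfy $|\hat\gamma_j-\gamma_j|>C\sqrt{\log(\mathrm e+o_j/l)/n}$.*

*Proof.* Condition on the first two folds, which fix the ranks, and on the exposures of the third. By Chebyshev's inequality, $\sum s_i^2\ge n_0/2$ except with probability $C/n$. We have $\hat\gamma-\gamma=B\bar f+\bar u$, where $\bar f=\sum s_if_i/\sum s_i^2$ and $\bar u$ is defined likewise.

Since $E\|B\bar f\|_2^2\le Cp/n$, Markov's inequality and Assumption 2 give $\|B\bar f\|_\infty\le C/\sqrt n$ with probability at least $1-\eta/2$.

The vector $\bar u$ is $\sigma$-sub-Gaussian with $\sigma^2=2M^2/n_0$. Fix $l$ and $D\ge2$, and put $t_j^2=2D\sigma^2\log(\mathrm e+o_j/l)$. If $l$ indices have $|\bar u_j|>t_j$, then $\sum_{j\in T}\pm t_j\bar u_j\ge\sum_{j\in T}t_j^2$ for some $l$-set $T$ and some signs. For fixed $T$ and signs, this has probability at most $\prod_{j\in T}(\mathrm e+o_j/l)^{-D}$. The union over sets and signs has probability at most

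$$
\frac1{l!}\Big\{2\sum_{i\ge1}(\mathrm e+i/l)^{-D}\Big\}^l\le\frac{(2l\,\mathrm e^{1-D})^l}{l!}\le(2\mathrm e^{2-D})^l.
$$

For large $D$, the sum over $l$ is at most $\eta/2$. ∎

### B.3 Ingredients of the Lower Bound

**Lemma 3 (The extremal chain).** *Let $\kappa>2$, $Q=\mathrm e^{4x_*}$, $\beta=\kappa_0/(4\cosh^2x_*)$ and $d_l=kQ^l$. Let $V$ be the union of disjoint sets $V_0,\dots,V_L$ with $|V_l|=\lfloor d_l\rfloor$. Put $v_l=d_l^{-1/2}1_{V_l}$, $v_{L+1}=0$, and*

$$
S_V=I+\beta\sum_{l=0}^L(v_l-v_{l+1})(v_l-v_{l+1})^\top.
$$

*Then $S_V\in\mathcal C_{|V|}(\kappa)$, and the absolute row sums in $V_L$ are at most $\kappa-\beta\sqrt Q$. The entries of $S_V^{-1}v_L$ on $V_0$ are equal and are at least $c_\kappa k^{-1/2}(d_L/k)^{-\vartheta/2}$.*

*Proof.* Since $\|v_l\|_1\le d_l^{1/2}$, every absolute row sum of $S_V-I$ is at most

$$
\beta(2+Q^{-1/2}+Q^{1/2})=4\beta\cosh^2x_*=\kappa_0.
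$$

The term $\beta Q^{1/2}$ is absent for rows in $V_L$.

Let $\chi_l=\|v_l\|_2^2=\lfloor d_l\rfloor/d_l$. Define $t_{-1}=t_0=1$ and

$$
t_{l+1}=\{2+1/(\beta\chi_l)\}\,t_l-t_{l-1}.
$$

The vector $h=\sum_{l\le L}t_lv_l/\chi_l$ has $v_l^\top h=t_l$ for $l\le L$. The recursion therefore gives $S_Vh=\beta t_{L+1}v_L$. The entries of $h$ on $V_0$ equal $k^{-1/2}$. It remains to show that $0<t_{L+1}\le CQ^{\vartheta L/2}$.

Put $\mu=Q^{\vartheta/2}>1$. Equality in (9) gives $\mu+\mu^{-1}=2+1/\beta$. By induction, the ratios $\mu_l=t_{l+1}/t_l$ are at least one, and they satisfy

$$
\mu_l-\mu=\epsilon_l+\mu^{-1}-\mu_{l-1}^{-1},\qquad0\le\epsilon_l:=\frac{\chi_l^{-1}-1}{\beta}\le\frac{2}{\beta Q^l}.
$$

Hence $(\mu_l-\mu)_+\le\epsilon_l+\mu^{-2}(\mu_{l-1}-\mu)_+$. Since $\mu_{-1}=1$, summing gives $\sum_l(\mu_l-\mu)_+\le C$. Thus $t_{L+1}=\prod_{l=0}^L\mu_l\le C\mu^{L+1}$. ∎

**Lemma 4 (A hidden support).** *Let $\|z\|_2^2\le4n$, $p'\ge p/3$, $\ell\le p^\nu$, and $\delta=c_3\lambda$ with $4c_3^2<1-2\nu$. Draw a uniform $\ell$-subset $H$ of $p'$ indices, and then independent vectors $N(\delta z1\{j\in H\},I_n)$, $j\le p'$. The total variation distance between this mixture and the law with $H=\emptyset$ tends to zero uniformly as $p\to\infty$.*

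*Proof.* Let $H'$ be an independent copy of $H$. The moment generating function of the hypergeometric variable $|H\cap H'|$ is at most that of a binomial variable with parameters $(\ell,\ell/p')$ (Hoeffding, 1963, Theorem 4). The $\chi^2$ divergence therefore satisfies

$$
1+\chi^2=E\exp\big(\delta^2\|z\|_2^2\,|H\cap H'|\big)\le\Big(1+\frac{\ell\,p^{4c_3^2}}{p'}\Big)^\ell\le\exp\big(3p^{2\nu+4c_3^2-1}\big)\longrightarrow1.
$$

The total variation distance is at most $\sqrt{\chi^2}/2$. ∎
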